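# The Mass of Random Task Graphs: Limit Law, Density Threshold and Exact Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Random task graphs are useful benchmarks only when their typical structure is known. The *absolute mass* of a directed acyclic graph (DAG) is the largest number of vertices in a run of consecutive non-singleton levels. For a uniform labeled DAG with $n$ vertices, Canon, El Sayah and Héam bounded it by $\log^4 n$ with high probability. We show that it equals $c\ln n+O_{\mathbb P}(1)$, with $2.07<c<2.10$, and that it follows a discretized Gumbel law.

We extend this law to uniform DAGs with a prescribed number of edges, when the mean degree $d$ tends to infinity and the edge density stays bounded away from one. Under the same density restriction, the relative mass tends to zero if and only if $d\to\infty$. For $1\ll d\ll n$, it is asymptotic to $\ln d/(\theta d)$, with an explicit constant $\theta\approx0.73$.

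Finally, on uniform labeled DAGs and any number of identical processors without communication costs, the makespan can be minimized in expected time $O(n^2)$ for unit tasks, and in polynomial time with high probability for arbitrary durations.

## 1 Introduction

Scheduling heuristics are commonly compared on random instances. Drawing the precedence graph uniformly avoids favoring any heuristic, but the resulting graphs may all share a structure that makes the comparison uninformative.

Canon, El Sayah and Héam [CEH19] introduced the mass to detect such a structure. Their main theorem states that a uniform labeled DAG $D$ with $n$ vertices satisfies
$$\mathbb P\big(\mathrm{mass}^{\mathrm{abs}}(D)\ge\log^4n\big)\to0 .$$
They infer a sub-exponential generic complexity for scheduling. They also call for uniform generators that control further properties, including the number of edges.

This paper replaces their upper bound by the asymptotic distribution of the mass. The result covers all edge densities bounded away from one for which the mean degree diverges, however slowly. The condition on the degree is necessary: with bounded mean degree, the relative mass stays bounded away from zero. The main difficulty is the sparse range, where the limit law must be established uniformly as the density vanishes.

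We also strengthen the complexity statement. This takes a separate argument, because a singleton level does not always split a scheduling instance.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 states the results on the mass, and Section 5 treats scheduling. The probabilistic proofs are in the appendices.

## 2 Related Work

### 2.1 Shape of Random DAGs

Robinson [Rob73] counted labeled DAGs, and Gessel [Ges96] refined the count by sources and sinks. For uniform DAGs, Liskovets [Lis76] studied the number of sources and McKay [McK89] the levels and the height. The level structure also underlies the sampler of Kuipers and Moffa [KM15] and the work of Schmid and Sly [SS22].

The closest recent work is that of Gabryelski, Gołębiewski and Pépin [GGP26]. They show that the level sizes of a Boltzmann DAG form a Markov chain, and Equation (8) below is their kernel at the critical parameter. They also give a peeling decomposition related to our excursions.

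At fixed density, a logarithmic upper bound on the mass is within reach of these descriptions. The form of our limit law is also familiar from the largest component of a supercritical sequence [Gou98]. We know of no earlier determination of the law of the mass, nor of its order at vanishing density and diverging degree.

Dense DAGs with a given number of edges are counted in [BRRW86]. Sparse acyclic digraphs are studied in [DPRRW20], and their sources at bounded mean degree in [Ral22]. Our exploration is Kahn's topological sort [Kah62]. Weighting a breadth-first walk by its area is a classical device for undirected graphs [Spe97].

### 2.2 Exact Scheduling

The problem $P|p_j=1,prec|C_{\max}$ is NP-hard [Ull75]. For a fixed number of processors, a sub-exponential algorithm [NSW25] was followed by preprints giving polynomial algorithms for three processors [Ope26] and for any fixed number [Jan26]. The exponent in [Jan26] grows with the number of processors. Our bounds concern random graphs and do not depend on that number.

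Dynamic programming over downsets is classical [SB78]. The decomposition at posts comes from the study of random graph orders [ABBJ94, BB97], which follow a different distribution.

## 3 Background

### 3.1 Directed Acyclic Graphs

The first *level* of a DAG is its set of sources. Each later level is the set of sources left after deleting the earlier levels. A vertex alone in its level is a *bottleneck vertex*. A *block* is the union of a maximal run of consecutive levels of size at least two.

The *absolute mass* $\mathrm{mass}^{\mathrm{abs}}(D)$ is the largest size of a block, or zero if there is none. The (relative) *mass* is $\mathrm{mass}(D)=\mathrm{mass}^{\mathrm{abs}}(D)/n$.

A *downset* is a set of vertices closed under taking predecessors. A *post* is a vertex joined by a directed path, in one direction or the other, to every other vertex. We write $m(D)$ for the number of edges.

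### 3.2 Random Models

Let $N=\binom n2$, $0<p<1$ and $q=1-p$. The *weight* of a DAG on $\{1,\dots,n\}$ is $p^{m(D)}q^{N-m(D)}$. We use two models.

- $D(n,p)$ is drawn with probability proportional to its weight. It is the binomial random digraph conditioned to be acyclic. In particular, $D(n,\frac12)$ is the uniform labeled DAG.
- $D[n,m]$ is uniform among the labeled DAGs with $n$ vertices and $m$ edges. It is $D(n,p)$ conditioned on having $m$ edges.

The generating function of a class of DAGs sums the weights multiplied by $z^n/n!$. A product of such functions corresponds to placing DAGs one after another, with arbitrary forward edges between them. Put
$$w_j(y)=q^{\binom j2}\frac{y^j}{j!},\qquad \varphi(z)=\sum_{j\ge0}w_j(-z),$$
so that $\varphi'(z)=-\varphi(qz)$.

We use two known facts. First, the generating function of all DAGs, with $v$ marking sources, is [Rob73, Ges96]
$$\varphi((1-v)z)/\varphi(z). \tag{1}$$
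Second, $\varphi$ is entire of order zero, and its zeros $\rho=\rho_1<\rho_2<\cdots$ are real, positive and simple [MFB72, Ise93]. Hence
$$\varphi(z)=\prod_i(1-z/\rho_i),\qquad \sum_i\rho_i^{-1}=1. \tag{2}$$

Let $a_n=[z^n]\,1/\varphi(z)$ and $h_k=\varphi(q^k\rho)$. Then $h_0=0$ and $0<h_k<1$ for $k\ge1$. By (2), the series $(1-s)/\varphi(\rho s)$ has nonnegative coefficients, with sum $1/(\rho h_1)$. Therefore
$$\rho^na_n\ \text{ increases to }\ 1/(\rho h_1). \tag{3}$$

Throughout, $\varepsilon>0$ is fixed and $p\le1-\varepsilon$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. "With high probability" (whp) means with probability tending to one.

### 3.3 Bottleneck Vertices and Scheduling

We minimize the makespan on identical processors, without preemption or communication. Two steps of [CEH19] cannot be reused.

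First, a bottleneck vertex need not split the problem. Take a path $a\to b\to c$, three isolated vertices, unit durations and two processors. The vertex $b$ is a bottleneck and the optimal makespan is 3. Completing the first two levels before starting $c$ takes time 4. Posts, in contrast, do split the problem.

Second, the analysis in [CEH19] lets the size of a level depend only on the number of remaining vertices. Under the uniform law it also depends on the preceding level. For example, among the 15 DAGs with three vertices and one source, 12 have a singleton second level, whereas 2 of the 3 DAGs with two vertices have one source.

## 4 Analysis of the Mass

### 4.1 Prescribed Edge Probability

Define $\alpha_0=0$, $\alpha_{t+1}=e^{\alpha_t-1}$ and $\pi_t=\alpha_1\cdots\alpha_t$, with $\pi_0=1$. Set
$$\eta=\lim_{t\to\infty}\frac{\pi_t}{\alpha_{t+1}-\alpha_t},\qquad \Pi=\sum_{t\ge0}\pi_t,\qquad \theta=\frac\eta\Pi .$$
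The proof of Lemma 8 shows that these constants are finite and positive. Numerically, $\eta\approx1.64$, $\Pi\approx2.24$ and $\theta\approx0.73$.

The following theorem is proved in Appendix A, where Equation (10) defines the functions $\gamma$ and $\lambda$.

**Theorem 1.** *If $p=p(n)\le1-\varepsilon$ and $np\to\infty$, then, uniformly over integers $t\ge0$,*
$$\mathbb P\big(\mathrm{mass}^{\mathrm{abs}}(D(n,p))<t\big)=\exp\!\big(-\lambda(p)\,n\,e^{-\gamma(p)t}\big)+o(1). \tag{4}$$
*The function $\gamma$ is continuous, and $\gamma(p)\asymp\lambda(p)\asymp p$ for $p\le1-\varepsilon$. As $p\to0$, both $\gamma(p)/p$ and $\lambda(p)/p$ tend to $\theta$. Finally, $2.07<1/\gamma(\frac12)<2.10$.*

In particular, the absolute mass of a uniform labeled DAG is $\ln n/\gamma(\frac12)+O_{\mathbb P}(1)$.

### 4.2 Prescribed Number of Edges

For $1\le m\le N$, the probability that $D(n,p)$ has at least $m$ edges increases continuously from 0 to 1 with $p$. Let $p_{n,m}$ be the value at which it equals $1/2$. The next theorem is proved in Appendix B.

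**Theorem 2.** *Let $m=m(n)\le(1-\varepsilon)N$ and $d=2m/n$.*

1. *If $d\to\infty$, then $p_{n,m}\sim m/N$, and (4) holds for $D[n,m]$ with $p=p_{n,m}$. In particular,*
$$\mathrm{mass}^{\mathrm{abs}}(D[n,m])=(1+o_{\mathbb P}(1))\frac{\ln d}{\gamma(m/N)} .$$
2. *If $d\to\infty$ and $d=o(n)$, then*
$$\mathrm{mass}(D[n,m])=(1+o_{\mathbb P}(1))\frac{\ln d}{\theta d}.$$
3. *If $d$ is bounded, there is $\delta>0$ such that $\mathrm{mass}(D[n,m])\ge\delta$ whp.*

*Thus, in this range of $m$, the mass tends to zero in probability if and only if $m/n\to\infty$.*

In this range, a uniform generator that controls only $n$ and $m$ must therefore keep the mean degree bounded to avoid a vanishing mass.

## 5 Consequences for Scheduling Algorithms

**Theorem 3.** *There are deterministic exact algorithms with the following guarantees, for any number of identical processors.*

1. *For unit durations and $p\le1-\varepsilon$, the expected time on $D(n,p)$ is at most $e^{C/p}n^2$.*
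2. *For fixed $p$, there is a polynomial such that whp the graph $D(n,p)$ has this property: for every choice of positive integer durations, the time is bounded by that polynomial in the input size.*

For uniform DAGs, the first bound is $O(n^2)$, the size of the adjacency matrix. It remains polynomial for $c/\ln n\le p\le1-\varepsilon$.

*Proof.* (1) Unit tasks may be assumed to start at integer times. An optimal schedule is then a shortest path from $\emptyset$ to the full vertex set in the following graph on downsets. Its arcs are $I\to I\cup U$, where $U$ is a nonempty set of sources of $D\setminus I$ with at most one task per processor.

Explore this graph breadth first. Store the downsets in a trie together with the remaining input degrees, and enumerate the sets $U$ by backtracking. This costs $O(n)$ operations per pair $(I,U)$.

Even without restrictions on $|U|$, Equation (1) with $v=2$ and Equation (3) bound the expected number of pairs by
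$$\frac1{a_n}[z^n]\frac{\varphi(-z)}{\varphi(z)^2}\le\frac{(n+1)\varphi(-\rho)}{\rho h_1}\le\frac{(n+1)e^\rho}{h_1}.$$
By (2), $\ln\varphi$ is concave on $[0,\rho)$, so $-\ln h_1\le q\rho h_2/h_1$. Lemma 5 gives $\rho\le1/p$ and $h_2/h_1\le C$, and the claim follows.

(2) Constants may now depend on $p$. The posts cut the other vertices into consecutive *pieces*, each of which induces a DAG without posts. They can be found in polynomial time. The optimal makespan is the sum of the optima of the pieces and the durations of the posts.

To solve a piece, try all its topological orders. For each order, start every task as early as possible, but not before the start of the preceding task. If the order lists the start times of an optimal schedule, induction shows that no task starts later than in that schedule. So one of the orders gives the optimum.

Let $F_0$ be the generating function of DAGs without posts. By (3), the expected number of pieces of size $k$ is at most
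$$\frac{[z^k]F_0\cdot[z^{n-k}]\varphi^{-2}}{a_n}\le Cn\rho^k[z^k]F_0 .$$
Lemma 12 shows that $F_0$ has radius of convergence larger than $\rho$. Hence whp every piece has at most $C\ln n$ vertices.

The DAGs compatible with a given vertex order have total weight one. The same calculation therefore bounds by $Cn\rho^k$ the expected total number of topological orders of the pieces of size $k$. Sum over $k\le C\ln n$ and apply Markov's inequality: whp only polynomially many orders are tried. This event depends on the graph alone. ∎

## 6 Conclusion

We have determined the asymptotic law of the mass for diverging mean degree and edge density bounded away from one, and shown that a diverging degree is necessary for the mass to vanish. We have also obtained polynomial exact algorithms on uniform labeled DAGs, in expectation for unit tasks and with high probability for arbitrary durations.

The complexity of sparser instances is not settled here. When $np\to\infty$ and $p=o(1/\ln n)$, the mass of $D(n,p)$ vanishes, yet whp there is no post (Appendix C). In that range, a small mass does not by itself provide a decomposition into independent instances. Densities tending to one and communication costs also remain to be studied.

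## A Probabilistic Properties of $D(n,p)$

### A.1 The Queue of Sources

Put the sources of a DAG in a queue. Repeatedly delete the first vertex of the queue and append the vertices that become sources. Each batch, including the initial one, is inserted in increasing label order. Let $s_t$ be the queue size after $t$ deletions. We call $(s_0,\dots,s_{n-1})$ the *queue path*. It ends with $s_{n-1}=1$.

Taylor's formula gives
$$\varphi(x-y)=\sum_{j\ge0}w_j(y)\,\varphi(q^jx). \tag{5}$$
We can therefore define a Markov chain $(S_t)_{t\ge0}$ on the positive integers by
$$\mathbb P(S_0=k)=w_k(\rho)h_k,\qquad \mathbb P(S_{t+1}=k-1+j\mid S_t=k)=w_j(\rho pq^{k-1})\frac{h_{k-1+j}}{h_k}. \tag{6}$$
We call it the *free chain*, and write $\mathbb P_k$ when it is started at $k$.

**Lemma 4.** *The queue path of $D(n,p)$ has the law of $(S_0,\dots,S_{n-1})$ conditioned on $S_{n-1}=1$, and $\mathbb P(S_{n-1}=1)=h_1\rho^na_n$. Given the path, the number of edges has the law of*
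$$n-s_0+\mathrm{Bin}\Big(N-\sum_{t=1}^{n-1}s_t,\ p\Big).$$

*Proof.* Fix a path and put $j_t=s_{t+1}-s_t+1$. There are $n!/(s_0!\prod_tj_t!)$ possible deletion orders $v_0,\dots,v_{n-1}$.

Fix one of them. A DAG produces this path and this order exactly when two conditions hold:

- The initial vertices have no predecessor.
- Each vertex appended at the deletion of $v_t$ has an edge from $v_t$, arbitrary edges from $v_0,\dots,v_{t-1}$, and no other incoming edge.

Among the forward pairs, $n-s_0$ are thus forced to be edges, and $\binom{s_0}2+\sum_t\big(j_t(s_t-1)+\binom{j_t}2\big)$ are forbidden. The total weight of the path is
$$n!\,w_{s_0}(1)\prod_tw_{j_t}(pq^{s_t-1}).$$
Multiplying by $h_1\rho^n/n!$ gives its probability under (6). This proves the first two claims.

A forward pair $(v_t,v_r)$ is forced or forbidden exactly when $v_r$ is in the queue after $t+1$ deletions. There are $\sum_{t\ge1}s_t$ such pairs. The others carry independent edges with probability $p$. ∎

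In particular, under $\mathbb P_1$, a path of $r$ steps ending at 1 has probability
$$(\rho p)^r\,q^{\sum_{t=1}^r(s_t-1)}\Big/\prod_tj_t!\,. \tag{7}$$
Over these paths, $1/\prod_tj_t!$ sums to $(r+1)^r/(r+1)!$. Indeed, the forced edges of the corresponding orders form each rooted labeled tree on $r+1$ vertices exactly once.

Levels are deleted one after another. They start at the times $t_1=0$ and $t_{i+1}=t_i+S_{t_i}$, and have sizes $S_{t_i}$. We use the same definitions for the free chain. Multiplying the $x$ transitions of a level of size $x$ and applying the multinomial theorem gives
$$\mathbb P(S_{t_{i+1}}=y\mid S_{t_i}=x)=w_y\big(\rho(1-q^x)\big)\frac{h_y}{h_x}. \tag{8}$$

Within a level of size $x$, the chain can be at 1 only at the last time of the level. This requires $x-1$ consecutive downward steps and has probability $h_1/h_x$. Consequently, whenever $S_t=1$, a level starts at time $t+1$.

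### A.2 Returns to One

Let $u_t=\mathbb P_1(S_t=1)$. Let $L$ be the first return time to 1 under $\mathbb P_1$, with $f_j=\mathbb P(L=j)$ and $f(s)=\sum_jf_js^j$. Let $T$ be the time of the first visit to 1 under the initial law in (6).

**Lemma 5.**

1. *The sequence $u_t$ decreases to $1/\rho$, and $\mathbb EL=\rho$.*
2. *One has $1/e\le\rho p\le1$ and $h_2/h_1\le C$.*
3. *For $t\ge1$ and $r\ge0$, $\mathbb P(L>t+r)\le q^r\,\mathbb P(L>t)$. For $j\ge2$, $f_j\ge cpq^j$.*
4. *One has $\mathbb ET\le C/p$ and $\mathbb P(T<n)/\rho\le\mathbb P(S_{n-1}=1)\le1/\rho$.*

*Proof.* (1) By (1), the DAGs with one source have generating function $z\varphi(qz)/\varphi(z)$. The count in Lemma 4 and Equation (2) give
$$\sum_tu_ts^t=\frac{\varphi(q\rho s)}{\varphi(\rho s)}=\sum_i\frac1{\rho_i-\rho s}.$$
So $u_t=\sum_i\rho_i^{-1}(\rho/\rho_i)^t$ decreases to $1/\rho$. The chain is therefore positive recurrent, with $\mathbb EL=\rho$.

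(2) We have $\rho p=f_1\le1$. Equation (7) gives $1/\rho\le u_t\le e(e\rho p)^t$ for all $t$, so $e\rho p\ge1$. The transition from 1 to 2 has probability $(\rho p)^2qh_2/(2h_1)\le1$, which bounds $h_2/h_1$.

(3) We first show that $(f_j)_{j\ge2}$ is a moment sequence, a fact of the type found by Kaluza [Kal28]. On $\ell^2$, let $X=\mathrm{diag}(\rho/\rho_i)$ and $\xi=(\rho_i^{-1/2})_i$. Let $Q$ be the projection orthogonal to the unit vector $\xi$. Then $u_t=\langle\xi,X^t\xi\rangle$.

Insert $\xi\xi^*+Q$ between the factors of $X^t$ and compare with the renewal equation. This yields $f_j=\langle\xi,X(QX)^{j-1}\xi\rangle$. The operator $QXQ$ is positive, so the spectral theorem gives a finite positive measure $\nu$ on $[0,1]$ with
$$f_j=\langle QX\xi,(QXQ)^{j-2}QX\xi\rangle=\int x^{j-2}\,\nu(dx)\qquad(j\ge2).$$
The function $f(s)=1-\varphi(\rho s)/\varphi(q\rho s)$ is analytic for $|s|<1/q$. Hence $\nu$ is supported on $[0,q]$, which proves the tail inequality.

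Moreover,
$$\frac{\nu(\{q\})}{q^2}=\lim_{s\uparrow1/q}(1-qs)f(s)=\frac{-\varphi(\rho/q)}{\rho h_1}=\frac1{q\rho h_1}\int_{q\rho}^{\rho}\varphi(y)\,dy .$$
The function $\varphi$ is convex on $[0,\rho]$. Its tangent at $q\rho$ shows that the integral is at least $h_1^2/(2h_2)$. Thus $f_j\ge q^jh_1/(2q\rho h_2)\ge cpq^j$.

(4) The upper bound on $\mathbb P(S_{n-1}=1)$ follows from Lemma 4 and (3). The lower bound follows from the Markov property at $T$ and $u_t\ge1/\rho$. Dividing $\sum_t\mathbb P(S_t=1)s^t$ by $\sum_tu_ts^t$ gives
$$\mathbb Es^T=\frac{h_1(1-\varphi(\rho s))}{s\,\varphi(q\rho s)}.$$
Hence $\mathbb ET=\rho h_1-1+q\rho h_2/h_1\le C/p$. ∎

The next lemma removes the conditioning on the size of the DAG.

**Lemma 6.** *Let $\tau$ be a stopping time of the free chain with $S_\tau=1$. The free chain can be coupled with the queue path of $D(n,p)$ so that they agree up to time $\tau$ whenever $\tau<n$.*

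*Proof.* Conditioning on $S_{n-1}=1$ multiplies the probability of a path stopped at $\tau=t<n$ by $u_{n-1-t}/\mathbb P(S_{n-1}=1)$. This factor is at least one by Lemma 5. ∎

### A.3 Gaps Between Bottleneck Vertices

A *bottleneck time* is a level start at which the chain equals 1. These times form a delayed renewal process. Let $Y$ have the law of its gaps. A gap $Y>1$ encloses a block of $Y-1$ vertices.

Call an excursion from 1 to 1 *good* if it ends at a level start, and *bad* otherwise. This depends only on the excursion, since a level always starts one step after a visit to 1. Split $f_j=g_j+b_j$ into its good and bad parts, with generating functions $g$ and $b$. Then $Y$ is the total length of independent excursions up to and including the first good one. Note that $g_1=\rho p\ge1/e$.

For $j\ge4$, take an excursion of length $j-2$ and replace its ending $2,1$ by $2,3,2,1$. This injective operation multiplies the probability by $(\rho p)^2q^3/2$. In the new excursion, the nondecreasing sequence $t+S_t$ jumps from $j-1$ to $j+1$. So $j$ is not a level start, and the excursion is bad. Lemma 5 now gives
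$$b_j\ge cpq^j\qquad(j\ge4). \tag{9}$$

We have $b(1)\le1-1/e$, while $b(s)$ is finite for $s<1/q$ and tends to infinity as $s\uparrow1/q$. There is thus a unique $\beta\in(1,1/q)$ with $b(\beta)=1$. Define
$$\gamma=\ln\beta,\qquad \kappa=\frac{g(\beta)}{\beta(\beta-1)b'(\beta)},\qquad \lambda=\frac{\kappa}{\mathbb EY}. \tag{10}$$

The simple zero $\rho$ is continuous in $p$, and so is each $b_j$. Since $b_j\le q^{j-2}$, the function $b(s)$ is jointly continuous in $(p,s)$ for $0\le s<1/q$. It is strictly increasing in $s$, so $\gamma$ is continuous in $p$.

**Lemma 7.** *One has $\gamma\asymp\lambda\asymp p$, $\kappa\asymp1$, $\mathbb EY\asymp1/p$ and $\mathbb EY^2\le C/p^2$. For all integers $t\ge1$,*
$$\beta^t\,\mathbb P(Y>t)\le C,\qquad \big|\beta^t\,\mathbb P(Y>t)-\kappa\big|\le C(pt)^{-1/3}.$$

*Proof.* Put $x=q\beta$. Equation (9) and $b(\beta)=1$ give $1-x\ge cp$. Also $1-x\le p$. Let $z_r=\beta^r\,\mathbb P(L>r)$, so that $z_r\le Cx^r$. Then
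$$1/e\le b(\beta)-b(1)\le f(\beta)-1=(\beta-1)\sum_{r\ge0}z_r\le C(\beta-1)/p .$$
Together with $\beta<1/q$, this gives $\gamma\asymp\beta-1\asymp p$.

Let $\tilde L$ have the law $(b_j\beta^j)_j$. Then
$$\mathbb P(\tilde L>r)\asymp x^r .$$
The lower bound follows from (9). The upper bound follows from $b_j\le f_j$ and summation by parts. In particular, $\mathbb E\tilde L\asymp1/p$. Since $\rho\le\sum_rz_r\le C/p$, we obtain $\kappa=\sum_rz_r/\mathbb E\tilde L\asymp1$.

Conditioning on the first excursion shows that $V_t=\beta^t\,\mathbb P(Y>t)$ satisfies
$$V_t=z_t+\sum_{j\le t}b_j\beta^jV_{t-j}.$$
Consider a renewal process started at 0 with increments distributed as $\tilde L$. Let $R_t$ be its age at time $t$, that is, the time since the last renewal. Solving the equation gives
$$V_t=\mathbb E\,\psi(R_t),\qquad \psi(r)=\frac{z_r}{\mathbb P(\tilde L>r)}\in[0,C].$$
So $V_t\le C$.

In the stationary version of this process, both the age and the delay $\Delta$ until the first renewal have the law $\mathbb P(\tilde L>r)/\mathbb E\tilde L$, $r\ge0$. The stationary mean of $\psi$ is therefore $\kappa$, and $\mathbb E\Delta\le C/p$.

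It remains to couple the two versions. By (9), the law of $\tilde L$ is a mixture that gives weight $c$ to the geometric law $(1-x)x^{j-4}$, $j\ge4$. Let $W$ be the renewal time that completes the $\ell$-th increment drawn from this component. Wald's identity gives $\mathbb EW\le C\ell/p$.

The variable $W$ has an independent summand that is a shifted negative binomial. This summand is unimodal, with largest point probability at most $Cp/\sqrt\ell$. Shifting $W$ by $r$ therefore changes its law by at most $Crp/\sqrt\ell$ in total variation.

The corresponding time in the stationary process has the law of $\Delta+W$, with independent summands. We can thus make the two times equal with probability at least $1-C/\sqrt\ell$, and use the same increments afterwards. If the common time is at most $t$, the two ages at $t$ agree. Hence
$$|V_t-\kappa|\le C\big(\ell^{-1/2}+\ell/(pt)\big).$$
For $pt\ge1$, take $\ell=\lceil(pt)^{2/3}\rceil$. For $pt<1$, the claim follows from $V_t\le C$.

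The moment bounds follow from $V_t\le C$ and $\mathbb EY\ge\mathbb EL=\rho$. They give $\lambda\asymp p$. ∎

### A.4 The Constants

**Lemma 8.** *As $p\to0$, $\gamma/p\to\theta$ and $\lambda/p\to\theta$.*

*Proof.* Put $\delta_t=\alpha_{t+1}-\alpha_t$. The sequence $\alpha_t$ increases to 1, and the mean value theorem gives $\alpha_t\le\delta_t/\delta_{t-1}\le\alpha_{t+1}$. Thus $\pi_t/\delta_t$ decreases from $e$, while $\pi_{t+1}/\delta_t$ increases from 1. They have a common limit $\eta\in[1,e]$, and $\Pi\le e\sum_t\delta_t=e$.

*Step 1: the return time.* Suppose that $\rho p\to y$ along a subsequence. By (7), $u_t\to y^t(t+1)^t/(t+1)!$. Since $u_t\le1$ for all $t$, we have $y\le1/e$. Lemma 5 then shows that $\rho p\to1/e$.

The limits of the $u_t$ sum to $e$, by the identity $\sum_{k\ge1}k^{k-1}e^{-k}/k!=1$. By the renewal equation, the $f_j$ have limits that sum to $1-1/e$. The tail inequality of Lemma 5, applied with $t$ fixed and large, now gives
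$$\limsup_{p\to0}\mathbb P(pL>v)\le e^{-1-v}\qquad(v>0).$$
These functions of $v$ are bounded by $Ce^{-v}$, and their integrals $p\rho$ tend to $1/e$. They therefore converge to $e^{-1-v}$ in $L^1$.

Fix $a>0$ and put $s=e^{-ap}$. Since $1-f(s)=\int_0^\infty ae^{-av}\,\mathbb P(pL>v)\,dv$, we obtain
$$\sum_tu_ts^t=\frac1{1-f(s)}\longrightarrow e\Big(1+\frac1a\Big). \tag{11}$$

*Step 2: the levels.* For $x\ge1$, let
$$G(x)=\frac{h_1}{h_x}\,\mathbb E_1\sum_is^{t_i}\mathbf 1\{S_{t_i}=x\}.$$
Then $G(1)=1/(1-\mathbb Es^Y)$. Equation (8) and the observation following it give
$$\sum_xG(x)s^{x-1}=\sum_tu_ts^t,\qquad G(y)=\mathbf 1_{y=1}+\sum_xG(x)s^xw_y\big(\rho(1-q^x)\big)\quad(y\ge1). \tag{12}$$
By (11), each $G(x)$ stays bounded as $p\to0$. Take a subsequence along which all of them converge, and write the limits as $e^{1-x}H(x)$.

We may pass to the limit inside the sums in (12). Indeed, for every $y\ge0$, comparing $w_y$ with $w_{y+1}$ gives
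$$\sum_{x\ge R}G(x)s^xw_y\big(\rho(1-q^x)\big)\le\frac{(y+1)\,G(y+1)}{q^y\rho(1-q^R)},$$
and the denominator tends to $R/e$. Since $w_y(\rho(1-q^x))\to(x/e)^y/y!$, we get
$$\sum_xH(x)e^{-x}=1+\frac1a,\qquad H(y)=\mathbf 1_{y=1}+\sum_xH(x)e^{-x}\frac{x^y}{y!}.$$

*Step 3: solving the limit equation.* The series $\hat H(v)=\sum_{y\ge1}H(y)v^y$ has nonnegative coefficients and satisfies
$$\hat H(v)+1+1/a=v+\hat H(e^{v-1}).$$
By induction it is finite at every $\alpha_t$, hence on $[0,1)$. Moreover,
$$\hat H(\alpha_{t+1})-\hat H(\alpha_t)=1+1/a-\alpha_t\longrightarrow1/a .$$
Convexity and $\delta_t/\delta_{t-1}\to1$ imply that $\delta_t\hat H'(\alpha_t)\to1/a$.

Differentiating the equation gives $\hat H'(\alpha_t)=1+\alpha_{t+1}\hat H'(\alpha_{t+1})$. Therefore $H(1)=\sum_{i<t}\pi_i+\pi_t\hat H'(\alpha_t)$ for every $t$. Letting $t\to\infty$ yields
$$H(1)=\Pi+\eta/a .$$

*Step 4: conclusion.* This value does not depend on the subsequence, so
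$$\mathbb Ee^{-apY}\longrightarrow1-\frac1\Pi+\frac1\Pi\cdot\frac{\theta}{\theta+a}.$$
By the continuity theorem for Laplace transforms, $\mathbb P(pY>v)\to e^{-\theta v}/\Pi$ for every $v>0$.

Let $(\gamma_*,\kappa_*)$ be a limit point of $(\gamma/p,\kappa)$. Lemma 7 gives $\kappa_*>0$ and
$$e^{-\theta v}/\Pi=\big(\kappa_*+O(v^{-1/3})\big)e^{-\gamma_*v}.$$
Letting $v\to\infty$ forces $\gamma_*=\theta$ and $\kappa_*=1/\Pi$. Finally, dominated convergence gives $p\,\mathbb EY\to1/(\theta\Pi)$. Hence $\lambda/p\to\theta$. ∎

**Lemma 9.** *One has $2.07<1/\gamma(\frac12)<2.10$.*

*Proof.* Let $p=\frac12$ and $M(z)_{x,y}=w_y(z(1-2^{-x}))$ for $x,y\ge2$. By (8),
$$\mathbb Es^Y=\frac{s\rho}2+s\sum_{r\ge0}\ \sum_{x,y\ge2}w_x(\rho s/2)\,\big(M(\rho s)^r\big)_{x,y}\,\rho(1-2^{-y}).$$
By Lemma 7, this series has radius of convergence $\beta$. Direct evaluation gives the coordinatewise inequalities
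$$M(2.40)\,(1,\,1.405,\,1.64,\,2,\,2,\dots)^{\mathsf T}\le(0.993,\,1.396,\,1.628,\,1.89,\,1.89,\dots)^{\mathsf T},$$
$$M(2.41)\,(1,\,1.405,\,1.64,\,0,\,0,\dots)^{\mathsf T}\ge(1.001,\,1.407,\,1.641,\,0,\,0,\dots)^{\mathsf T}.$$
The series therefore converges at $\rho s=2.40$ and diverges at $\rho s=2.41$. So $2.40\le\rho\beta\le2.41$. The known value $\rho=1.48807\ldots$ [Rob73] gives the claim. ∎

### A.5 The Limit Law

*Proof of Theorem 1.* Only (4) remains to be proved. Put $K=\sqrt{\ln(np)}$. In the free chain, let $B$ be the first bottleneck time, and let $\tau$ be the first bottleneck time that is at least $n-K/p$.

We have $\mathbb EB\le\mathbb ET+\mathbb EY\le C/p$, so $B\le K/p$ whp. Lorden's inequality [Lor70] bounds the mean overshoot of a renewal process over any level by $\mathbb EY^2/\mathbb EY$, which is at most $C/p$. Hence $\tau<n$ whp. By Lemma 6, we may assume that the free chain agrees with the queue path of $D(n,p)$ up to time $\tau$.

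Let $r=\lfloor n/\mathbb EY\rfloor\asymp np$, and let $Y^*$ be the largest of the first $r$ gaps. Fix $\delta>0$. By Chebyshev's inequality, the number of gaps between $B$ and $\tau$ lies whp between $(1-\delta)r$ and $(1+\delta)r$. By exchangeability, the running maximum changes between these two indices with probability at most $2\delta+o(1)$. Since $\delta$ is arbitrary, the largest gap between $B$ and $\tau$ equals $Y^*$ whp.

Let $t_0=\lceil\ln(np)/(2\gamma)\rceil$, so that $pt_0\to\infty$. Lemma 7 gives, uniformly for $t\ge t_0$,
$$\mathbb P(Y^*\le t)=\big(1-\mathbb P(Y>t)\big)^r=\exp(-\lambda ne^{-\gamma t})+o(1).$$
At $t=t_0$ the right side tends to zero. By monotonicity, the formula also holds uniformly for $t<t_0$, and $Y^*>t_0$ whp.

The blocks before $B$ and after $\tau$ have whp at most $K/p=o(t_0)$ vertices. Therefore the absolute mass equals $Y^*-1$ whp, which proves (4). ∎

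## B Probabilistic Properties of $D[n,m]$

We show that fixing the number of edges has almost no effect on the queue path. Put
$$Z=S_0+p\sum_{t=1}^{n-1}S_t,\qquad \sigma^2=pqN\asymp n^2p .$$
By Lemma 4, the mean number of edges given the path is $n+pN-Z$. We need the fluctuations of $Z$ to be small compared with $\sigma$.

**Lemma 10.** *For the free chain, $\mathbb E\,2^{S_t}\le e^{C/p}$ for all $t$. If $np\ge1$, then $\mathbb EZ\le Cn$ and $\operatorname{Var}Z\le Cn$.*

*Proof.* Let $J_k$ have the law of $S_1-k+1$ under $\mathbb P_k$, and let $\mu_k=\mathbb EJ_k$. By (5) and (2),
$$\mathbb Ev^{J_k}=\frac{\varphi(q^{k-1}\rho(1-pv))}{h_k}=\prod_i(1-r_{k,i}+r_{k,i}v),\qquad r_{k,i}=\frac{pq^{k-1}\rho}{\rho_i-q^k\rho}\in(0,1].$$
So $J_k$ is a sum of independent Bernoulli variables. Moreover, $\mu_{k+1}\le q\mu_k$ and $\mu_1=\rho ph_2/h_1\le C$. Similarly, $\mathbb Ev^{S_0}=\varphi((1-v)\rho)$, so $S_0$ is a sum of independent Bernoulli variables with mean $\rho$.

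For $k\ge C/p$ we have $\mu_k\le1/4$. Hence, for every $k$,
$$\mathbb E_k2^{S_1}\le2^{k-1}e^{\mu_k}\le\tfrac34\,2^k+e^{C/p}.$$
Together with $\mathbb E2^{S_0}\le e^\rho$, this proves the first claim. It follows that $\mathbb ES_t^2\le C/p^2$ and $\mathbb EZ\le Cn$.

Differentiating the generating function shows that $1+J_{k+1}$ has the size-biased law of $J_k$. A sum of independent Bernoulli variables is size-biased by setting one summand to 1, chosen with probability proportional to its mean. We can thus couple the variables so that $J_{k+1}\in\{J_k-1,J_k\}$. Under this coupling, chains at $k$ and $k+1$ merge with probability $\mu_k-\mu_{k+1}\ge p\mu_k$. Otherwise they remain at distance one.

Give such a pair the potential $k+1/p$, and give a merged pair potential zero. After one step, the expected potential is at most
$$k-1+\mu_k+(1-p\mu_k)/p=k+1/p-1 .$$
The expected merging time is therefore at most $k+1/p$. For $\Phi_r(k)=\mathbb E_k\sum_{t=0}^rS_t$, this implies
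$$|\Phi_r(k)-\Phi_r(l)|\le|k-l|\,\big(\max(k,l)+1/p\big).$$

Now reveal $S_0,\dots,S_{n-1}$ in order, and consider the Doob martingale of $\sum_{t<n}S_t$. Its first increment has variance at most $C/p^3$, because $\mathbb E(S_0-\rho)^4\le C\rho^2$. The fourth moments of the $J_k$ are bounded, so each later increment has variance at most $C\,\mathbb E(S_{t-1}+1/p)^2\le C/p^2$. Thus $\operatorname{Var}\sum_{t<n}S_t\le Cn/p^2$. Since $Z=qS_0+p\sum_{t<n}S_t$ and $\operatorname{Var}S_0\le\rho\le n$, the result follows. ∎

**Lemma 11.** *Suppose that $np\to\infty$, and let $\zeta$ be the mean of $Z$ for the free chain. The queue path of $D(n,p)$ satisfies $Z=\zeta+o_{\mathbb P}(\sigma)$.*

*Proof.* The free chain satisfies this estimate by Lemma 10, since $n=o(\sigma^2)$. Take $K$ and $\tau$ as in Section A.5. Whp the two paths agree up to $\tau\ge n-K/p$. It is enough to show that, in both paths, the times after $\tau$ contribute $o_{\mathbb P}(\sigma)$ to $Z$.

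Consider the chain started at 1 and conditioned to be at 1 after $r$ steps, and call $\sum_{t=1}^rS_t$ its area. By (7), its law is that of the breadth-first queue of a uniform rooted labeled tree, reweighted by a decreasing function of the area. This reweighting can only lower the mean area.

For the tree, the cycle lemma expresses the offspring numbers as a cyclic shift of the occupancy numbers of $r$ uniform balls in $r+1$ boxes. The Dvoretzky–Kiefer–Wolfowitz inequality then bounds the expected maximum queue size by $C\sqrt r$. So the mean area is at most $Cr^{3/2}$.

In the queue path of $D(n,p)$, the part after $\tau$ is such a conditioned path, with $r\le K/p$. Its contribution to $Z$ is $O_{\mathbb P}(K^{3/2}p^{-1/2})$. This is $o_{\mathbb P}(\sigma)$, because $K^{3/2}=o(np)$.

For the free chain, apply Lemma 6 with $n'=n+\lceil K/p\rceil$ vertices and the first bottleneck time that is at least $n$. As in Section A.5, whp the free chain agrees up to time $n$ with the queue path of $D(n',p)$. The same area bound then applies, with $r\le2K/p$. ∎

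*Proof of Theorem 2.* (1) First take any sequence $p$ bounded away from one with $np\to\infty$. By Lemmas 4, 10 and 11, the number of edges given the path is a shifted binomial variable. Its number of trials is
$$N'=N-O_{\mathbb P}(n/p)=(1-o_{\mathbb P}(1))N,$$
and its mean is $\bar m+o_{\mathbb P}(\sigma)$, where $\bar m=n+pN-\zeta\sim pN$. Hence $(m(D(n,p))-\bar m)/\sigma$ tends to a standard normal variable.

Applying this to $p=(1\pm\delta)m/N$, for any small fixed $\delta>0$, shows that $p_{n,m}\sim m/N$. Now take $p=p_{n,m}$. Its definition and the normal limit give $m=\bar m+o(\sigma)$. By the local limit theorem for the binomial law,
$$\Lambda=\sigma\sqrt{2\pi}\ \mathbb P\big(m(D(n,p))=m\mid\text{queue path}\big)\longrightarrow1\quad\text{in probability}.$$

We always have $\Lambda\le Cn$, and $\Lambda\le C$ when $N'\ge N/2$. If $N'<N/2$, some $S_t$ exceeds $n/4$. By Lemmas 5 and 10, for large $n$ this happens in $D(n,p)$ with probability at most
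$$2\rho\,n\,e^{C/p}2^{-n/4}=o(1/n).$$
So $\Lambda\to1$ in $L^1$.

By Bayes' formula, the queue path of $D[n,m]$ has density $\Lambda/\mathbb E\Lambda$ with respect to that of $D(n,p)$. Their total variation distance therefore tends to zero. The mass is a function of the queue path, so (4) transfers to $D[n,m]$.

In particular, the absolute mass is $(\ln(np)+O_{\mathbb P}(1))/\gamma(p)$, where $np\sim d$. The function $\gamma(p)/p$ extends to a positive continuous function on $[0,1)$. Hence $\gamma(p)\sim\gamma(m/N)$.

(2) This follows from (1) and Lemma 8.

(3) Suppose that $m\le an$, and let constants depend on $a$. Let $n$ be large, and let $\mathcal N_k$ be the set of DAGs with $m$ edges and $k$ sources. Take $D\in\mathcal N_k$ with $k\le n/8$, and fix a topological order of $D$.

At least $n/4$ vertices $v$ have an input degree $r$ with $1\le r\le2a$. Choose one and delete its incoming edges. Then add $r$ new forward edges whose heads are non-sources other than $v$. At least $\binom{n-k-1}2-m\ge n^2/4$ pairs are available, and the result lies in $\mathcal N_{k+1}$.

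Give this operation weight $n^{-2r}$. The total weight leaving $D$ is at least $cn$. To reverse an operation, one chooses $v$ among $k+1$ sources, then $r$, the added edges and the former predecessors. So the total weight entering any DAG is at most
$$(k+1)\sum_{1\le r\le2a}m^rn^rn^{-2r}\le C(k+1).$$
Hence $cn|\mathcal N_k|\le C(k+1)|\mathcal N_{k+1}|$.

For a small $\delta>0$, this gives $|\mathcal N_k|\le|\mathcal N_{k+1}|/2$ whenever $k\le2\delta n$. Thus whp there are at least $\delta n$ sources, and they all lie in the first block.

The final equivalence follows from (1) and (3) by passing to subsequences. ∎

## C Properties of Posts

**Lemma 12.** *For fixed $p$, the generating function $F_0$ of DAGs without posts has radius of convergence larger than $\rho$.*

*Proof.* Let $E_1$ count DAGs with an extra factor $p$ per source or, equivalently by reversal, per sink. By (1), $E_1(z)=\varphi(qz)/\varphi(z)$. Let $E_2$ count DAGs with a factor $p$ per source and another per sink, giving the empty DAG weight $p$. Let $F_1$ and $F_2$ be their restrictions to DAGs without posts. The empty DAG is included in each $F_i$.

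In the decomposition at posts, the forced edges go from the sinks of a piece to the next post, and from a post to the sources of the next piece. An empty piece between two posts forces the edge between them. All other forward edges between different parts are free. Therefore
$$\frac1\varphi=F_0+\frac{zF_1^2}{1-zF_2},\qquad E_1=\frac{F_1}{1-zF_2},\qquad 1+zE_2=\frac1{1-zF_2}.$$
It follows that $F_0=1/\varphi-zE_1^2/(1+zE_2)$.

We compute $E_2$ by inclusion–exclusion, as in [Ges96]. Writing $p=1-q$ amounts to marking some sources and some sinks, with a factor $-q$ per mark. Vertices marked twice are isolated. Summing over their number $i$ gives
$$E_2(z)=-q+\sum_{i\ge0}w_i(q^2z)\,\frac{\varphi(q^{i+1}z)^2}{\varphi(q^iz)} .$$
Thus $1+zE_2=z\varphi(qz)^2/\varphi(z)+R(z)$, where $R$ is analytic for $|z|<\rho/q$. Substitution gives
$$F_0(z)=\frac{R(z)}{z\varphi(qz)^2+R(z)\varphi(z)} .$$
At $z=\rho$ the denominator equals $\rho h_1^2>0$, so $F_0$ is analytic there. Its coefficients lie between 0 and $a_n$, so its radius is at least $\rho$. By Pringsheim's theorem, the radius exceeds $\rho$. ∎

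We finally justify the remark in Section 6. The expected number of posts in $D(n,p)$ is $[z^{n-1}]E_1^2/a_n$. We have $[z^t]E_1=u_t\rho^{-t}\le\rho^{-t}$, and (2) gives $h_1\le e^{-q\rho}$. When $np\to\infty$, Lemmas 4 and 5 therefore bound this expectation, for large $n$, by
$$\frac{n\rho h_1}{\mathbb P(S_{n-1}=1)}\le2n\rho^2e^{-q\rho}.$$
Since $1/(ep)\le\rho\le n$, this tends to zero if in addition $p=o(1/\ln n)$.
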